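# Decomposition of Trees and Graphs via Linear Programs of Near-Minimum Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange and Andres described the lifted multicut polytope of a path by quadratically many inequalities. We determine how far such compact descriptions extend to other graphs, lifted to the complete graph, when auxiliary variables are allowed. For every tree with $\ell$ leaves and $c$ subtrees, the extension complexity of the polytope lies between $\Omega(c/\ell^6)$ and $c$. Hence the set partitioning formulation is nearly optimal for each individual tree. For every connected graph on $n$ nodes, the extension complexity equals $c+d$ up to a factor polynomial in $n$. Here $c$ counts the connected node sets, and $d$ counts the partitions into three connected, pairwise adjacent sets. For the subdivisions of any fixed connected graph, the factor is a constant. In particular, cycles require $\Theta(n^3)$ inequalities.

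## 1 Introduction

We ask how large a linear program must be in order to describe the decompositions of a graph, when every pair of nodes may carry a cost.

**Definition 1.** Let $G=(V,E)$ be a finite, simple, connected graph with $n\ge2$ nodes. A *connected set* is a non-empty node set that induces a connected subgraph. A *decomposition* is a partition $\Pi$ of $V$ into connected sets, called *clusters*. Let $x^\Pi\in\{0,1\}^{\binom V2}$ indicate the pairs of nodes that lie in distinct clusters. The convex hull $\Xi_G$ of these vectors is the *lifted multicut polytope* of $G$. Its *extension complexity* $\operatorname{xc}(\Xi_G)$ is the least number of facets of a polytope that can be mapped affinely onto $\Xi_G$.

Lange and Andres [11] study $\Xi_T$ for trees $T$. For paths, they give a complete description by $O(n^2)$ inequalities. For stars, they identify $\Xi_T$ with the Boolean quadric polytope. For arbitrary trees, they state a set partitioning formulation with one variable per subtree.

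That formulation accommodates an arbitrary cost for each subtree, whereas $\Xi_T$ has only $\binom n2$ coordinates. One may therefore hope for much smaller formulations, for instance a quadratic one for trees with three leaves. We show that there are none. The size is governed by the following two numbers.

**Definition 2.** Let $c(G)$ be the number of connected sets of $G$. A decomposition is *triangular* if it has exactly three clusters and any two of them are joined by an edge. Let $d(G)$ be the number of triangular decompositions.

For a tree, $c(T)$ is the number of subtrees and $d(T)=0$.

### 1.1 Contribution

In Section 3, we show that $\operatorname{xc}(\Xi_G)\le c(G)+d(G)$ for every connected graph (Theorem 1).

In Section 4, we establish our main results, which are the following lower bounds.

| Connected graph $G$ | Lower bound on $\operatorname{xc}(\Xi_G)$ | |
|---|---|---|
| tree with $\ell$ leaves | $\Omega(c(G)/\ell^{6})$ | Theorem 2 |
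| subdivision of a graph with $m$ edges | $(c(G)+d(G))/2^{O(m)}$ | Theorem 3 |
| arbitrary, with $n$ nodes | $\Omega((c(G)+d(G))/n^{31})$ | Theorem 4 |

The first two losses do not depend on $n$. They therefore give exact orders of growth, such as $\Theta(n^\ell)$ for the worst trees with a fixed number $\ell$ of leaves. The third bound characterizes the graph classes that admit formulations of polynomial size. All bounds are unconditional. They concern exact linear formulations and the lifting to the complete graph. We have not optimized the exponents $6$ and $31$.

### 1.2 Notation

We write $\mathbb N=\{0,1,\dots\}$, $[k]=\{1,\dots,k\}$ and $b(F)=\sum_{e\in F}b_e$. Unit vectors are denoted by $\varepsilon_j$. We often use the coordinates $y_{uv}=1-x_{uv}$, with $y_{vv}=1$. An edge is *cut* by a decomposition if its ends lie in distinct clusters. The cut edges form the *multicut*, which determines the decomposition. Implied constants are absolute unless stated otherwise, and logarithms are natural.

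## 2 Related Work

### 2.1 Lifted Multicut Polytopes

Horňáková et al. [8] began the polyhedral study of lifted multicuts. The results of [11] on trees and paths were extended by Andres et al. [2], who also found several classes of facets for cycles. These works concern inequalities in the original variables.

### 2.2 Extension Complexity

Yannakakis [16] related extension complexity to nonnegative rank. Fiorini et al. [7] used squares of affine functions to prove an exponential bound for the Boolean quadric polytope of order $\ell$. Kaibel and Weltge [10] improved it to $1.5^\ell$. This bound transfers to trees with $\ell$ leaves by contracting the inner edges, but it is a constant when $\ell$ is fixed. We know of no earlier superquadratic bound for trees with a fixed number of leaves, or for cycles. Aboulker et al. [1] study the correlation polytope of a sparse graph in terms of treewidth.

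Our proof borrows three ideas. Treating the index of a nonnegative factorization as a random variable follows Braverman and Moitra [5] and Braun and Pokutta [4]. Conditioning on a prefix of one input and a suffix of the other is standard in information complexity, see [6]. Our inequality for a single coordinate is inspired by the counting argument of [10]. In addition, inequality (4) below is a variant of the weighted $(s,T)$-inequalities of Oosten et al. [13].

### 2.3 Set Partitioning and Dynamic Programming

The integrality of subtree packing polytopes is classical [3]. Dynamic programs that split connected sets into connected sets are used in coalition structure generation [14, 15]. Section 3 turns a recursion of this kind into a linear program by the method of Martin, Rardin and Campbell [12].

## 3 Representations

### 3.1 Set Partitioning with Splits

Fix a root $r\in V$. A *side* is either $V$ or a connected set $K\not\ni r$ whose complement is connected. We define $c(G)+d(G)$ *rules*, each with one *head* and a set of *tails*.

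- Every connected set $S$ is a rule. Its tails are the components of $G-S$ that avoid $r$. Its head is the union of $S$ and its tails.
- Every triangular decomposition $\{K_0,K_1,K_2\}$ with $r\in K_0$ is a rule. Its tails are $K_1$ and $K_2$. Its head is $K_1\cup K_2$.

Since every component of $G-S$ is adjacent to $S$, all heads and tails are sides. The tails of a rule are disjoint proper subsets of its head. With one variable $\lambda_\rho$ per rule, consider the system

$$
\lambda\ge0,\qquad \sum_{\rho:\,K\text{ is the head of }\rho}\lambda_\rho\;-\sum_{\rho:\,K\text{ is a tail of }\rho}\lambda_\rho=\mathbb 1[K=V]\quad\text{for all sides }K. \tag{1}
$$

**Lemma 1.** *System (1) defines a polytope. Its image under $y_{uv}=\sum_{S\ni u,v}\lambda_S$, where $S$ ranges over connected sets, is $\Xi_G$.*

*Proof.* A *derivation* starts with $V$ as the only pending side. It repeatedly replaces a pending side $K$ by the tails of a rule with head $K$. If that rule is a connected set, it outputs this set. The outputs and the pending sides always partition $V$, and no side becomes pending twice. Hence a derivation ends with a decomposition $\Pi$. The incidence vector of its rules satisfies (1) and is mapped to $x^\Pi$.

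We show that every $\Pi$ can be derived, keeping all pending sides unions of clusters of $\Pi$. For $K=V$, apply the cluster containing $r$. For $K\ne V$, let $K_0=V\setminus K$. If only one cluster $S\subseteq K$ is adjacent to $K_0$, then $K_0$ is a component of $G-S$. So $S$ has head $K$, and we apply it. Otherwise, two clusters $S_1,S_2\subseteq K$ are adjacent to $K_0$. Take a spanning tree of the adjacency graph of the clusters in $K$, and delete an edge on the path from $S_1$ to $S_2$. This splits $K$ into $K_1$ and $K_2$ such that $\{K_0,K_1,K_2\}$ is triangular, and we apply this rule.

Conversely, let $\lambda$ satisfy (1), and let $\mu(K)$ be the first sum in (1). Build a random derivation by choosing, for a pending side $K$, the rule $\rho$ with head $K$ with probability $\lambda_\rho/\mu(K)$. By (1) and induction on decreasing $|K|$, the side $K$ becomes pending with probability $\mu(K)$. In particular, sides with $\mu(K)=0$ never occur. So $\rho$ is used with probability $\lambda_\rho$, and $\lambda$ is a convex combination of incidence vectors of derivations. ∎

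Counting the inequalities in (1) gives the upper bound.

**Theorem 1.** *For every connected graph $G$, we have $\operatorname{xc}(\Xi_G)\le c(G)+d(G)$.*

**Remark 1.** In a tree, every side other than $V$ consists of a node $v\neq r$ and its descendants. Its equation says that $\sum_{S\ni v}\lambda_S$ takes the same value at $v$ and at the parent of $v$. Thus, for trees, (1) is the linear relaxation of the set partitioning formulation in [11].

### 3.2 Nonnegative Factorizations

The *nonnegative rank* of a matrix is the least $R$ such that its entries can be written as $\sum_{j=1}^R u_j(w)v_j(i)$ with $u_j,v_j\ge0$. We allow infinitely many columns. The following fact is the affine Farkas lemma, applied to the preimage of a face in an extension.

**Fact 1** ([16]). *Let $F$ be a face of a polytope $P$ of positive dimension. Let $x_w$ be points of $F$, and let $f_i$ be affine functions that are nonnegative on $F$. Then the matrix $(f_i(x_w))$ has nonnegative rank at most $\operatorname{xc}(P)+1\le 2\operatorname{xc}(P)$.*

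## 4 Polyhedral Lower Bounds

We present two families of matrices whose nonnegative rank is close to their number of rows. We then find them in faces of $\Xi_G$. The proofs of the lemmas and theorems are given in Appendix A. They rest on an entropy inequality that is proved in Appendix B.

### 4.1 Squares of Weighted Sums

**Lemma 2.** *Let a finite set $\Omega$ be partitioned into $k\ge1$ classes. Let $\mathcal F$ be a family of subsets of $\Omega$, each meeting every class at most once. Then the matrix with entries*

$$(b(F)-t-1)^2,\qquad F\in\mathcal F,\quad (b,t)\in\mathbb N^\Omega\times\mathbb N,$$

*has nonnegative rank at least an absolute constant times $|\mathcal F|/k^6$.*

The family is arbitrary, and the loss does not depend on the sizes of the classes. Both properties are needed for trees.

### 4.2 A Quadratic Function for Three Clusters

For decompositions into three clusters, we use weighted sums in the lattice $\Lambda=\{z\in\mathbb Z^3: z_1+z_2+z_3=0\}$, with the inner product of $\mathbb R^3$. Let

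$$\delta_1=\delta_2=\varepsilon_1-\varepsilon_2,\qquad \delta_3=\delta_4=\varepsilon_2-\varepsilon_3,\qquad \delta_5=\delta_6=\varepsilon_3-\varepsilon_1 .$$

All inner products $\langle\delta_g,\delta_h\rangle$ equal $2$ or $-1$. For $D=(D_1,\dots,D_6)\in\Lambda^6$, define

$$
\Psi(D)=1-\frac12\sum_h\langle D_h,\delta_h\rangle+\sum_{g<h}\frac{\langle D_g,D_h\rangle}{\langle\delta_g,\delta_h\rangle}+54\sum_h\langle D_h,D_h-\delta_h\rangle. \tag{2}
$$

**Lemma 3.** *The function $\Psi$ is nonnegative on $\Lambda^6$, and $\Psi(0)=1$. Moreover, $\Psi(z_1\delta_1,\dots,z_6\delta_6)=0$ for every $z\in\{0,1\}^6$ with exactly one or two ones.*

For $a\in[3]$, put $\varphi_a=\varepsilon_a-\varepsilon_3\in\Lambda$.

**Lemma 4.** *For every $k\ge1$ and $\mathcal W\subseteq[3]^k$, the matrix with entries*

$$\Psi\Big(\Big(\sum_{i=1}^k b_{ih}\varphi_{w_i}-t_h\Big)_{h\in[6]}\Big),\qquad w\in\mathcal W,\quad (b,t)\in\mathbb N^{k\times6}\times\Lambda^6, \tag{3}$$

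*has nonnegative rank $\Omega(|\mathcal W|/k^{28})$.*

### 4.3 Trees

**Theorem 2.** *For every tree $T$ with $\ell\ge2$ leaves,*

$$\Omega\big(c(T)/\ell^6\big)\le\operatorname{xc}(\Xi_T)\le c(T).$$

**Corollary 1.** *Every tree with at least three nodes satisfies $\operatorname{xc}(\Xi_T)=\Omega(c(T)/\log^6c(T))$. For fixed $\ell\ge2$, the maximum of $\operatorname{xc}(\Xi_T)$ over trees with $n$ nodes and $\ell$ leaves is $\Theta(n^\ell)$.*

*Proof.* The inner nodes together with any set of leaves form a subtree, so $c(T)\ge2^\ell$. This gives the first claim. A subtree is determined by its at most $\ell$ end nodes, so $c(T)=O(n^\ell)$. For fixed $\ell$, this order is attained by $\ell$ paths of nearly equal length with a common end. ∎

**Remark 2.** For a path $P$ with at least two edges, the description in [11] has exactly $c(P)-2$ inequalities. By Theorem 2, the number of subtrees remains the right measure for every tree. Quadratic size already fails for three leaves.

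### 4.4 Subdivisions

**Theorem 3.** *If $G$ is a subdivision of a connected simple graph with $m\ge1$ edges, then*

$$\operatorname{xc}(\Xi_G)\ge \big(c(G)+d(G)\big)/2^{O(m)}.$$

The proof explains why $c$ and $d$ appear. The coordinates of $\Xi_G$ record the joint position of two cut edges when these edges touch a common cluster. This holds for all pairs of cut edges exactly when the adjacency graph of the clusters is a star or a triangle.

**Corollary 2.** *For the cycle $C_n$, we have $\operatorname{xc}(\Xi_{C_n})=\Theta(n^3)$.*

*Proof.* The cycle is a subdivided triangle with $c(C_n)=n(n-1)+1$ and $d(C_n)=\binom n3$. Apply Theorems 1 and 3. ∎

### 4.5 General Graphs

**Theorem 4.** *For every connected graph $G$ with $n\ge2$ nodes,*

$$\Omega\big(c(G)/n^{7}+d(G)/n^{31}\big)\le\operatorname{xc}(\Xi_G)\le c(G)+d(G).$$

**Corollary 3.** *On a class of connected graphs, $\operatorname{xc}(\Xi_G)$ is bounded by a polynomial in $n$ if and only if $c(G)$ is.*

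*Proof.* A triangular decomposition is determined by two of its clusters, so $d(G)\le c(G)^2$. Apply Theorem 4. ∎

## 5 Conclusion

For every tree, set partitioning is a smallest linear formulation of the lifted multicut polytope up to a factor $O(\ell^6)$. For every connected graph, one further variable per triangular decomposition yields a formulation that is smallest up to a factor polynomial in $n$. We leave open whether $\operatorname{xc}(\Xi_G)=\Theta(c(G)+d(G))$ holds with absolute constants.

## References

1. P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, J. Seif. Extension complexity of the correlation polytope. *Operations Research Letters* 47, 2019.
2. B. Andres, S. Di Gregorio, J. Irmai, J.-H. Lange. A polyhedral study of lifted multicuts. *Discrete Optimization* 47, 2023.
3. I. Bárány, J. Edmonds, L. A. Wolsey. Packing and covering a tree by subtrees. *Combinatorica* 6, 1986.
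4. G. Braun, S. Pokutta. Common information and unique disjointness. *Algorithmica* 76, 2016.
5. M. Braverman, A. Moitra. An information complexity approach to extended formulations. *STOC*, 2013.
6. M. Braverman, A. Rao. Information equals amortized communication. *FOCS*, 2011.
7. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* 62, 2015.
8. A. Horňáková, J.-H. Lange, B. Andres. Analysis and optimization of graph decompositions by lifted multicuts. *ICML*, 2017.
9. R. E. Jamison. On the average number of nodes in a subtree of a tree. *J. Combinatorial Theory B* 35, 1983.
10. V. Kaibel, S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry* 53, 2015.
11. J.-H. Lange, B. Andres. Decomposition of trees and paths via correlation. arXiv:1706.06822, 2017. See also: On the lifted multicut polytope for trees, *GCPR*, 2020.
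12. R. K. Martin, R. L. Rardin, B. A. Campbell. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38, 1990.
13. M. Oosten, J. H. G. C. Rutten, F. C. R. Spieksma. The clique partitioning problem: facets and patching facets. *Networks* 38, 2001.
14. M. Vinyals, T. Voice, S. Ramchurn, N. R. Jennings. A hierarchical dynamic programming algorithm for optimal coalition structure generation. arXiv:1310.6704, 2013.
15. T. Voice, S. Ramchurn, N. R. Jennings. On coalition formation with sparse synergies. *AAMAS*, 2012.
16. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Computer and System Sciences* 43, 1991.

## A Proofs for Section 4

The proofs of Lemmas 2 and 4 use the following setting.

Let $\Phi:\mathbb Z^p\to\mathbb R_{\ge0}$ satisfy $\Phi(0)=1$ and $\Phi(D)\le C(1+\|D\|^2)$. For each *position* $i\in[k]$, let $\Sigma_i$ be a finite alphabet. For each $a\in\Sigma_i$, let $L_{i,a}\in\{0,1\}^{p\times q_i}$ have at most one $1$ per row. For a word $w\in\prod_i\Sigma_i$ and weights $b_i\in\mathbb N^{q_i}$, put

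$$L(w,b)=\sum_{i=1}^kL_{i,w_i}b_i .$$

Let $\pi$ be the distribution, in any dimension, with independent coordinates that take the value $j\in\mathbb N$ with probability $\frac1{k+1}\big(\frac k{k+1}\big)^j$. Each coordinate has mean $k$ and variance $k(k+1)$. We extend $\pi$ by zero to all integer vectors.

**Definition 3.** Fix a position $i$ and omit it from the notation. Let sets $U_{a'}\subseteq\mathbb Z^p$ for $a'\in\Sigma$ be given, together with a letter $a$ such that $0\in U_a$. Put $\Delta_{a'}=L_{a'}-L_a$. For $\beta\in\mathbb Z^q$, we say that

- $a'$ *matches* $\beta$ if $0\in U_{a'}+\Delta_{a'}\beta$;
- $\beta$ is *dead* if $\Phi$ has a zero in $U_{a'}+\Delta_{a'}\beta$ for some $a'$, and *alive* otherwise.

Let $N(\beta)$ be the number of letters that match $\beta$. The letter $a$ always does. The position is *admissible* if, for all such sets and letters $a$,

$$\sum_{\beta\text{ alive}}\pi(\beta)N(\beta)\le1+\frac3k .$$

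**Lemma 5.** *Suppose all positions are admissible, and let $\mathcal W\subseteq\prod_i\Sigma_i$. Then the matrix with entries $\Phi(L(w,b)-t)$, rows $w\in\mathcal W$ and columns $(b,t)$ with $t\in\mathbb N^p$ has nonnegative rank $\Omega(|\mathcal W|/k^{2p+4})$. The constant depends only on $p$ and $C$.*

Lemma 5 is proved in Appendix B.

**Proof of Lemma 2.** Take $p=1$ and $\Phi(D)=(D-1)^2$. The alphabet at position $i$ consists of the elements of class $i$ and an extra letter $0$. Put $L_0\beta=0$, and $L_{a'}\beta=\beta_{a'}$ for $a'\ne0$. Each $F\in\mathcal F$ corresponds to a word $w$ with $L(w,b)=b(F)$. By Lemma 5, it suffices to check admissibility.

Fix the sets and the letter $a$. For $a'\ne a$, let $\gamma_{a'}=\varepsilon_{a'}$ if $a'\ne0$, and $\gamma_{a'}=-\varepsilon_a$ if $a'=0$. Then

$$\Delta_{a'}\gamma_{a'}=1,\qquad \Delta_{a'}\gamma_{a''}=0\quad\text{for }a''\notin\{0,a,a'\}.$$

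If $a'$ matches $\beta$ and $\Delta_{a'}\beta'=\Delta_{a'}\beta+1$, then $\beta'$ is dead, because $\Phi(1)=0$.

Consider the pairs $(\beta,a')$ such that $\beta\in\mathbb N^q$ is alive and $a'\ne a$ matches $\beta$. The map $(\beta,a')\mapsto\beta+\gamma_{a'}$ sends them to dead vectors. It is injective. Indeed, suppose $\beta+\gamma_{a'}=\beta'+\gamma_{a''}$ for two such pairs with $a'\ne a''$. By symmetry, assume $a''\ne0$. Then $\Delta_{a'}\beta'=\Delta_{a'}\beta+1$, so $\beta'$ is dead, a contradiction.

We have $\pi(\beta)\le(1+1/k)\,\pi(\beta+\gamma_{a'})$ unless $a'=0$ and $\beta_a=0$. These exceptional pairs have total mass at most $1/(k+1)$. Therefore

$$\sum_{\beta\text{ alive}}\pi(\beta)N(\beta)\le\pi(\text{alive})+\Big(1+\frac1k\Big)\pi(\text{dead})+\frac1{k+1}\le1+\frac2k. \qquad ∎$$

**Proof of Lemma 3.** Let $D_h=z_h\delta_h$, where $z\in\{0,1\}^6$ has $s$ ones. The last sum in (2) vanishes, so

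$$\Psi(D)=1-s+\binom s2=\frac{(s-1)(s-2)}2 .$$

It remains to prove nonnegativity when some index $h$ is *bad*, meaning that $D_h\notin\{0,\delta_h\}$.

Every non-zero vector of $\Lambda$ has squared norm $2$ or at least $6$. Let $h$ be bad. In the first case $\langle D_h,\delta_h\rangle\le1$. In the second case $\langle D_h,\delta_h\rangle\le\sqrt2\,\|D_h\|\le\|D_h\|^2/\sqrt3$. In both cases,

$$\langle D_h,D_h-\delta_h\rangle\ge\|D_h\|^2/3 .$$

Let $\mu=\max_h\|D_h\|^2\ge2$. This maximum is attained at a bad index, since the other indices have squared norm at most $2$. So the last term of (2) is at least $18\mu$. By the Cauchy–Schwarz inequality, the remaining terms sum to at least $1-3\mu-15\mu$. Hence $\Psi(D)\ge1$. ∎

**Proof of Lemma 4.** Identify $\Lambda$ with $\mathbb Z^2$ by its first two coordinates. Then $\varphi_1,\varphi_2,\varphi_3$ become $(1,0),(0,1),(0,0)$. Take $p=12$, $\Phi=\Psi$, $\Sigma_i=[3]$, $q_i=6$ and

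$$L_a\beta=(\beta_1\varphi_a,\dots,\beta_6\varphi_a).$$

By Lemmas 3 and 5, it suffices to check admissibility.

Fix the sets and the letter $a$. For each of the two letters $a'\ne a$, let $A_{a'}$ be the set of alive vectors that $a'$ matches. Choose the letter $a'$ with the larger value of $\pi(A_{a'})$, and write $A=A_{a'}$. Then

$$\sum_{\beta\text{ alive}}\pi(\beta)N(\beta)\le\pi(\text{alive})+2\pi(A).$$

There are $h\in\{1,3,5\}$ and $\sigma\in\{\pm1\}$ with $\varphi_{a'}-\varphi_a=\sigma\delta_h=\sigma\delta_{h+1}$. Put $\gamma=\sigma\varepsilon_h$ and $\gamma'=\sigma\varepsilon_{h+1}$ in $\mathbb Z^6$. By Lemma 3, $\Psi$ vanishes at $\Delta_{a'}\gamma$, at $\Delta_{a'}\gamma'$ and at $\Delta_{a'}(\gamma+\gamma')$. Hence the sets $A+\gamma$, $A+\gamma'$ and $A+\gamma+\gamma'$ consist of dead vectors. In particular, $A$ and $A+\gamma'$ are disjoint. So $A+\gamma$ and $A+\gamma+\gamma'$ are disjoint as well.

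Shifting a set by a unit vector changes its $\pi$-measure by at most $1/(k+1)$. Thus $\pi(\text{dead})\ge2\pi(A)-3/(k+1)$, and the sum above is at most $1+3/(k+1)$. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. Jamison [9] proved that the subtrees of a tree on $n$ nodes have at least $(n+2)/3$ nodes on average. Hence some node $r$ lies in at least $c(T)/3$ subtrees. Root $T$ at $r$.

For every edge $uv$, where $u$ is the parent of $v$, the inequality $y_{rv}\le y_{uv}$ is valid. Let $F$ be the face on which all these inequalities are tight. Its vertices are the decompositions that consist of a subtree $S\ni r$ and singletons. Let $z$ be the indicator vector of $S$. At such a vertex, $y_{rv}=z_v$, and $y_{uv}=z_uz_v$ for all distinct nodes $u,v$. So every quadratic polynomial in $z$ agrees with an affine function of $y$ on the vertices of $F$.

Let $\partial S$ be the set of edges leaving $S$. It determines $S$. For $b\in\mathbb N^E$,

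$$b(\partial S)=\sum_{u\text{ parent of }v}b_{uv}(z_u-z_v)$$

is linear in $z$. Hence $(b(\partial S)-t-1)^2$ is the value of an affine function that is nonnegative on $F$.

Assign each edge to one leaf below it. This partitions $E$ into at most $\ell$ classes, each contained in a path from $r$ to a leaf. Every $\partial S$ meets each class at most once. Fact 1 and Lemma 2, applied to the family $\{\partial S: S\ni r\}$, give the lower bound. ∎

**Proof of Theorem 3.** Call a decomposition *intersecting* if any two of its cut edges touch a common cluster. Triangular decompositions are intersecting. So is the decomposition formed by a connected set $S$ and the components of $G-S$. Each decomposition arises from at most two sets $S$ in this way, because $S$ must touch every cut edge. Hence there are at least $\max\{c(G)/2,d(G)\}\ge(c(G)+d(G))/3$ intersecting decompositions.

Let $P_1,\dots,P_m$ be the paths that replace the original edges, and let $n_i$ be the number of edges of $P_i$. The *type* of $M\subseteq E$ is the vector with entries $j_i=|M\cap P_i|$. The multigraph obtained by contracting $E\setminus M$ depends only on the type, where the edges of $M$ on each $P_i$ are identified by their order. The set $M$ is a multicut exactly if this multigraph has no loop. In that case its nodes are the clusters.

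The nodes between two consecutive cut edges of $P_i$ form a whole cluster. If $P_i$ had four cut edges, the second and the fourth would touch no common cluster. So intersecting decompositions have $j_i\le3$ for all $i$. One of their at most $4^m$ types therefore satisfies

$$\prod_i\binom{n_i}{j_i}\ge\frac{c(G)+d(G)}{3\cdot4^m}.$$

Fix this type, and put $k=\sum_ij_i\le3m$. If $k=0$, the claim is trivial. Otherwise, divide each $P_i$ with $j_i>0$ into $j_i$ consecutive subpaths, called *pieces*, each with at least $\lfloor n_i/j_i\rfloor\ge n_i/6$ edges. Let $\mathcal F$ be the family of sets that consist of exactly one edge from each piece. All of them are multicuts of the fixed type, and

$$|\mathcal F|\ge6^{-3m}\prod_i\binom{n_i}{j_i}.$$

They are the vertices of a face $F$. To obtain it, set $x_e=0$ for all edges outside the pieces. For each piece $P$ with ends $s,s'$, make the valid inequalities $x_{ss'}\le1$ and $x_{ss'}\le\sum_{e\in P}x_e$ tight.

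Orient each piece. Let $e=(u,u')$ and $f=(v,v')$ lie in distinct pieces, and write $[u]$ for the cluster of $u$. At every vertex of $F$,

$$y_{uv}-y_{u'v}-y_{uv'}+y_{u'v'}=\big\langle\varepsilon_{[u]}-\varepsilon_{[u']},\,\varepsilon_{[v]}-\varepsilon_{[v']}\big\rangle=\kappa\,x_ex_f .$$

Here $\kappa$ is the inner product of the signed incidence vectors of the two corresponding edges of the contracted multigraph. It does not depend on the vertex of $F$. It is non-zero because these two edges share a node.

Within a piece, $x_e^2=x_e$ and $x_ex_f=0$ for $e\ne f$. Hence each function $(\sum_eb_ex_e-t-1)^2$, with the sum taken over the edges of the pieces, agrees with an affine function on the vertices of $F$. Fact 1 and Lemma 2 give $\operatorname{xc}(\Xi_G)=\Omega(|\mathcal F|/m^6)$. ∎

**Proof of Theorem 4.** The upper bound is Theorem 1. We bound the two terms separately.

*Connected sets.* Some node $r$ lies in at least $c(G)/n$ connected sets. For $b\in\mathbb N^{V\setminus\{r\}}$ and $t\in\mathbb N$, consider

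$$(t+1)^2+\sum_{v\ne r}\big(b_v^2-2(t+1)b_v\big)y_{rv}+2\sum_{\{u,v\}\in\binom{V\setminus\{r\}}2}b_ub_v\,y_{uv}\ \ge\ 0. \tag{4}$$

Every vertex of $\Xi_G$ satisfies $y_{uv}\ge y_{ru}y_{rv}$. Since $b\ge0$, the left-hand side is at least $(\sum_{v\ne r}b_vy_{rv}-t-1)^2$ at every vertex. So (4) is valid.

At the decomposition into a connected set $S\ni r$ and singletons, the left-hand side equals $(b(S\setminus\{r\})-t-1)^2$. Fact 1 and Lemma 2, with $n-1$ classes of size one, give $\operatorname{xc}(\Xi_G)=\Omega(c(G)/n^7)$.

*Triangular decompositions.* Assume $d(G)>0$. There are nodes $r_1,r_2,r_3$ that lie in three distinct clusters in at least $d(G)/n^3$ triangular decompositions. On the face $y_{r_1r_2}=y_{r_1r_3}=y_{r_2r_3}=0$, the inequalities $\sum_{a=1}^3y_{r_av}\le1$ are valid for all $v$. Let $F$ be the face on which they are also tight.

The vertices of $F$ are the decompositions into three clusters that separate $r_1,r_2,r_3$. Encode each of them by the word $w\in[3]^V$ such that $v$ lies in the cluster of $r_{w_v}$. The set $\mathcal W$ of these words has size at least $d(G)/n^3$. At every vertex of $F$, for all $u,v\in V$,

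$$\varphi_{w_v}=\sum_{a=1}^3y_{r_av}\,\varphi_a,\qquad \langle\varphi_{w_u},\varphi_{w_v}\rangle=y_{uv}-y_{r_3u}-y_{r_3v}+1 .$$

By (2), $\Psi$ is an affine function of the vectors $D_h$ and their inner products. Thus, for fixed $(b,t)$, the expression (3) agrees with an affine function of $y$ on the vertices of $F$. By Lemma 3, this function is nonnegative on $F$. Fact 1 and Lemma 4, with $k=n$, give $\operatorname{xc}(\Xi_G)=\Omega(d(G)/n^{31})$. ∎

## B The Entropy Inequality

**Proof of Lemma 5.** Assume $\mathcal W\ne\emptyset$, and let

$$\Phi(L(w,b)-t)=\sum_{j=1}^Ru_j(w)\,v_j(b,t)$$

be a nonnegative factorization. Draw $W$ uniformly from $\mathcal W$ and, independently, $B=(B_1,\dots,B_k)$ from $\pi$. Put

$$Z_i=\sum_{h>i}L_{h,W_h}B_h,\qquad Z=Z_0=L(W,B).$$

Given $W$ and $B$, let $J=j$ with probability $u_j(W)v_j(B,Z)$. These probabilities sum to $\Phi(0)=1$. Almost surely, $u_J(W)>0$ and $v_J(B,Z)>0$. We write $H$ for entropy and $I$ for mutual information. All the variables have finite entropy.

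*Step 1.* We show that

$$H(W\mid J,B,Z)\le I(B;J\mid W)+3. \tag{5}$$

Fix $i$. For $a'\in\Sigma_i$, define

$$\tilde U_{a'}=\Big\{\sum_{h>i}L_{h,w_h}B_h\ :\ w\in\mathcal W,\ u_J(w)>0,\ w_{<i}=W_{<i},\ w_i=a'\Big\}.$$

These sets are functions of $(J,W_{<i},B_{>i})$. Call $a'$ a *candidate* if $Z_{i-1}-L_{i,a'}B_i\in\tilde U_{a'}$, and let $N_i$ be the number of candidates. The letter $W_i$ is a candidate, as witnessed by $W$. Since $Z_{i-1}=Z-\sum_{h<i}L_{h,W_h}B_h$, the set of candidates is a function of $(J,W_{<i},B,Z)$. Hence

$$H(W_i\mid J,W_{<i},B,Z)\le\mathbb E\log N_i. \tag{6}$$

Now condition on $(J,W,B_{>i})$. This fixes $a=W_i$, the vector $Z_i$ and the sets $U_{a'}=\tilde U_{a'}-Z_i$. We have $0\in U_a$, so Definition 3 applies. Because $Z_{i-1}=Z_i+L_{i,a}B_i$, a letter is a candidate exactly if it matches $B_i$. Thus $N_i=N(B_i)$.

Moreover, $B_i$ is almost surely alive. Indeed, every element of $U_{a'}+\Delta_{a'}B_i$ equals $L(w,B)-Z$ for some $w\in\mathcal W$ with $u_J(w)>0$, and

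$$\Phi(L(w,B)-Z)\ge u_J(w)\,v_J(B,Z)>0 .$$

Let $\pi'$ be the conditional distribution of $B_i$. By Jensen's inequality and admissibility,

$$\sum_\beta\pi'(\beta)\log\frac{\pi(\beta)N(\beta)}{\pi'(\beta)}\le\log\sum_{\beta\text{ alive}}\pi(\beta)N(\beta)\le\frac3k .$$

Given only $(W,B_{>i})$, the distribution of $B_i$ is $\pi$. Averaging over the conditioning therefore yields

$$\mathbb E\log N_i\le I(B_i;J\mid W,B_{>i})+\frac3k .$$

Combine this with (6) and sum over $i$. The chain rules for entropy and mutual information give (5).

*Step 2.* We show that

$$I(W;B,Z\mid J)\le(2p+4)\log k+O(1), \tag{7}$$

where the constant depends only on $p$ and $C$.

Let $\omega$ be the distribution on $\mathbb N^p$ with independent geometric coordinates of mean $k^2$. Draw $Z'$ from $\omega$, independently of everything else, and put $\nu=\mathbb E\,\Phi(Z-Z')>0$.

Given $W$, each coordinate of $Z$ is a sum of at most $k$ independent geometric variables of mean $k$. So each coordinate of $Z$, like each coordinate of $Z'$, has mean at most $k^2$ and second moment at most $3k^4$. It follows that

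$$\nu\le C(1+12pk^4),\qquad \mathbb E\log\frac1{\omega(Z)}\le p\big(\log(k^2+1)+1\big).$$

Let $P$ be the joint distribution of $(J,W,B,Z)$, and define

$$Q(j,w,b,t)=\frac{u_j(w)\cdot\pi(b)\,\omega(t)\,v_j(b,t)}{\nu\,|\mathcal W|}.$$

By the definition of $\nu$, this is a probability distribution. Under $Q$, the variables $w$ and $(b,t)$ are independent given $j$. Hence the Kullback–Leibler divergence $\mathrm{KL}(P\|Q)$ is the sum of $I(W;B,Z\mid J)$ and three nonnegative terms. These are the divergences for $J$, for $W$ given $J$, and for $(B,Z)$ given $J$. On the support of $P$, we have $P/Q=\nu/\omega(t)$. Therefore

$$I(W;B,Z\mid J)\le\mathrm{KL}(P\|Q)=\log\nu+\mathbb E\log\frac1{\omega(Z)},$$

which proves (7).

*Step 3.* By (5) and (7),

$$
\begin{aligned}
\log|\mathcal W|&=I(W;J)+I(W;B,Z\mid J)+H(W\mid J,B,Z)\\
&\le I(W;J)+I(B;J\mid W)+(2p+4)\log k+O(1).
\end{aligned}
$$

The first two terms on the last line sum to $I(W,B;J)\le H(J)\le\log R$. Hence $R=\Omega(|\mathcal W|/k^{2p+4})$. ∎
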